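# Asymmetric estimation with smooth sample paths and rough coefficients: minimax rates for expectile and quantile function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Optimal rates for expectile and quantile function-on-scalar regression have been derived for smooth coefficient functions. For the mean, this assumption follows from smoothness of the sample paths. For expectiles and quantiles it does not, even when the paths are infinitely smooth. We determine the minimax rates, up to logarithms, when smoothness in the location is assumed only of the paths. The paths are uniformly $r$-smooth on $[0,1]^d$ with $r>1$, the covariates are bounded, and the response density is bounded, with a local lower bound for quantiles. With $m$ uniform random locations on each of $n$ subjects, the rate of the mean, $n^{-1}+(nm)^{-2r/(2r+d)}$, is attained for every $r$ by quantiles when $d=1$ and by expectiles when $d\le3$. In higher dimensions a third term appears, and we find its exact exponent. On a fixed grid the rate saturates in $r$. The worst-case in-sample risk of the penalized RKHS expectile estimator saturates even under the random design, for every kernel and penalty level chosen independently of the responses.

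*Key words and phrases:* expectile regression, functional data, minimax rate, phase transition, quantile regression, random coefficients.

## 1. Introduction

Functional data analysis regards each subject as a smooth curve or image that is recorded at finitely many locations. When the low or high responders are of interest, a standard tool is the varying-coefficient model

$$y_{ij}=x_i^T\beta_0(T_{ij})+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m .$$

Here $x_i\in\mathbb R^p$, the locations $T_{ij}$ lie in $\mathcal T=[0,1]^d$, and the error has conditional $\tau$-quantile zero (Koenker and Bassett (1978)) or conditional $\tau$-expectile zero (Newey and Powell (1987)).

The benchmark is due to Cai and Yuan (2011). For curves whose sample paths have $r$ derivatives, they showed that the minimax squared error for the mean is $n^{-1}+(nm)^{-2r/(2r+1)}$ under a random design and $n^{-1}+m^{-2r}$ under a fixed design. Rates of this form were obtained for quantiles by Zhang et al. (2022) and Liu, Li and Morris (2020). Liu et al. (preprint) obtained them for expectiles, with a penalized estimator in a reproducing kernel Hilbert space (RKHS). Zhao and Yang (2023) showed that, in location-scale models, the entropy of the class of regression functions governs both problems.

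One assumption changed along the way. Cai and Yuan assume smooth *sample paths*, whereas the asymmetric theory assumes a smooth *coefficient*. The first does not imply the second.

**Example 1.** Let $\beta$ be any $1/4$-Lipschitz function on $[0,1]$ with $\beta(0)=0$. Define $\Theta(s+\beta(s))=2\beta(s)$, and extend $\Theta$ by constants, so that $|\Theta'|\le2/3$. Draw $z$ uniformly from $[-3,3]$, draw a sign $\varsigma$ with conditional mean $\Theta'(z)$, and put $Z(s)=z+\varsigma s$. For $|y|\le2$,

$$P\{Z(s)\le y\}=\tfrac12+\tfrac1{12}\{2y+\Theta(y-s)-\Theta(y+s)\}.$$

The density lies between $1/18$ and $5/18$ there, and the median is $\beta(s)$. Thus every such $\beta$ is the median curve of a random straight line.

Paths that cross one another create roughness that no single path has, and expectiles are affected as well. In this paper we ask how accurately $\beta_0$ can be estimated when only the paths are known to be smooth.

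We use the following sampling model. Subjects are independent and identically distributed (i.i.d.), and subject $i$ has a covariate $x_i$ and an arbitrary latent effect $U_i$. Given $(x_i,U_i)$, the random functions $Z_{i1},\dots,Z_{im}$ are i.i.d., and we observe

$$y_{ij}=Z_{ij}(T_{ij}).$$

This covers noiseless curves $Z_{ij}=X_i$, noisy curves $Z_{ij}=X_i+\sigma(\cdot)\xi_{ij}$, and nonadditive noise. For $m=1$ it is nonparametric regression with unrestricted unobserved heterogeneity. Under the *random design* the $T_{ij}$ are i.i.d. uniform and independent of everything else. Under the *fixed design* $T_{ij}=T_j$ is nonrandom. Write $N=nm$, and let $q=0$ for quantiles and $q=1$ for expectiles.

Suppose that the paths are uniformly $r$-smooth with $r>1$, that the response density is bounded, and that the remaining conditions of Section 2.3 hold. Excluding the mean, we show that the minimax integrated squared error under the random design is, up to logarithms,

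$$\frac1n+N^{-\frac{2r}{2r+d}}+N^{-\frac{(d+1+2q)r-d+1}{2dr-d+1}}. \tag{1}$$

The last term is negligible for every $r$ when $d\le1+2q$. In particular, the arbitrary Lipschitz function of Example 1 can be estimated at nearly the parametric rate from one point per line. For larger $d$, the last exponent tends to $(d+1+2q)/(2d)>1/2$ as $r\to\infty$. We also treat every Hölder smoothness of the response density, pointwise loss and fixed grids, and we show that the penalized RKHS estimator can be polynomially suboptimal. To our knowledge, these rates have not appeared in the literature.

Several of our tools have precedents. Straight paths form the random coefficient model, whose link to the Radon transform has been used to estimate the law of the coefficients (Beran, Feuerverger and Hall (1996), Hoderlein, Klemelä and Mammen (2010), Gaillac and Gautier (2022)). That target is ill-posed, and we never estimate it. Functions invisible in finitely many projections were studied by Logan (1975). Our upper bounds use convolution smoothing of the loss (Fernandes, Guerre and Horta (2021)), gradient steps on fresh samples (Balakrishnan, Wainwright and Yu (2017)), and Maurey's sampling argument (Pisier (1981), Barron (1993)), arranged as in multilevel Monte Carlo (Giles (2008)).

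Section 2 constructs the estimator and states the optimal rates under both designs. Section 3 compares them with what smoothing the coefficient can achieve, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. Methodology

### 2.1 Multiscale score

Let $(x,Z)$ be a generic copy of $(x_i,Z_{ij})$, and put

$$\psi(z)=\{\tau-\mathrm I(z<0)\}|z|^q,\qquad \Psi(s,b)=E[x\,\psi\{Z(s)-x^Tb\}].$$

The model says that $\Psi(s,\beta_0(s))=0$. We split $\psi$ into scales and smooth each scale over $s$ with its own bandwidth.

Let $\alpha\ge0$ be the smoothness of the response density, as in (A3) below, and set

$$\gamma=1+q+\alpha,\qquad \ell=\lceil r\rceil-1,\qquad L_n=1+\log n .$$

Let $\kappa$ be a polynomial times $\exp\{-1/(1-u^2)\}$ on $(-1,1)$, and zero elsewhere. Choose the polynomial so that $\int\kappa=1$ and the moments of orders $1,\dots,\lceil\gamma\rceil$ vanish. For dyadic $w\le1$, define

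$$\psi_w(z)=\int\psi(z-wu)\kappa(u)\,du,\qquad \Delta_w=\psi_{w/2}-\psi_w .$$

Then $\Delta_w=w^q\Delta_1(\cdot/w)$ is smooth and supported in $[-w,w]$. For a dyadic cutoff $w_0$,

$$\psi_{w_0}=\psi_1+\sum_{w_0<w\le1}\Delta_w . \tag{2}$$

We call $\psi_1$ a *component* of scale $1$ and $\Delta_w$ a component of scale $w$. For a component $g$, write $G_g(s,b)=E[x\,g\{Z(s)-x^Tb\}]$.

For a bandwidth $h\le1$ and an integer $K\ge1$, consider the cube $I=(1-h)s+[0,h]^d$, which contains $s$ and lies in $\mathcal T$. Let $W(s,\cdot)$ be the Legendre kernel, supported on $I$, that reproduces polynomials of degree at most $D=K\ell$ in each coordinate. It satisfies $|W|\le(D+1)^{2d}h^{-d}$. The *kernel estimate* of $G_g$ is

$$\hat G_g(s,b)=\frac1N\sum_{i,j}W(s,T_{ij})\,x_i\,g(y_{ij}-x_i^Tb). \tag{3}$$

In some regimes the fine scales need a nonlinear *sieve estimate*, given in Lemma 3. Under the fixed design, (3) is replaced by its discrete version (S9).

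### 2.2 Solving the estimating equation

Let $\mathbb B=\{b\in\mathbb R^p:|b|\le M\}$, with $M$ as in Section 2.3. Let $\mathcal L$ be the set of $\mathbb B$-valued functions on $\mathcal T$ with Lipschitz constant at most $C_0$. The constants $C_0$, $\eta>0$ and $\varrho\in(0,1)$ are supplied by Lemma 1.

**Definition 1.** *(Multiscale score estimator) Form disjoint batches of subjects of sizes $n_t=\lfloor(1-\varrho)\varrho^{t_*-t}n\rfloor$, $t=1,\dots,t_*$. Here $t_*$ is the largest positive integer for which $n_1\ge1$, or zero if there is none. Starting from $b_0=0$, put*

$$b_t=\Pi(b_{t-1}+\eta\hat\Psi_t),\qquad \hat\beta=b_{t_*}.$$

*The function $\hat\Psi_t$ is the sum, over the components in (2), of the estimates of $s\mapsto G_g(s,b_{t-1}(s))$ computed from batch $t$. The map $\Pi$ is pointwise projection onto $\mathbb B$. If sieve estimates are used, it is instead the $L^2$ projection onto $\mathcal L$.*

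The cutoff and bandwidths are specified in the proofs. With kernel estimates and fixed $K$, computing $\hat\beta(s)$ takes $O(N\log(eN))$ function evaluations.

### 2.3 Optimal Rate of Convergence

For $t>0$, the norm $\|\cdot\|_{C^t}$ bounds the derivatives up to order $\lceil t\rceil-1$ and the Hölder constants, of exponent $t+1-\lceil t\rceil$, of the highest of them. For $t=0$ it is the supremum norm, and continuity is not required. Fix $\tau\in(0,1)$, $r>1$, $\alpha\ge0$ and $M\ge1$. We assume the following for every $s\in\mathcal T$.

**(A1)** $|x|\le M$, and the eigenvalues of $E(xx^T)$ are at least $1/M$.

**(A2)** $E[\psi\{Z(s)-x^T\beta_0(s)\}\mid x]=0$ and $|\beta_0(s)|\le M$. If $q=1$, then $EZ(s)^2\le M$.

**(A3)** Given $x$, the variable $Z(s)$ has a density with $C^\alpha(\mathbb R)$ norm at most $M$. If $q=0$, this density is at least $1/M$ within distance $1/M$ of $x^T\beta_0(s)$.

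**(A4)** $\|Z-Z(0)\|_{C^r}\le M$ almost surely.

Conditions (A1)–(A3) are the usual ones at a single location. Only (A4) links different locations, and it replaces the smoothness of $\beta_0$.

Let $\mathcal P$ be the class of laws that satisfy (A1)–(A4). Constants $c,C>0$ depend only on $\tau,q,p,d,r,\alpha,M$. The lower bounds use the following condition.

**(L)** $M\ge M_0(\tau,q,p,d,r,\alpha)$ is sufficiently large, and $\tau\ne1/2$ if $q=1$.

Define

$$a_0=\frac{(d-1)(r-1)}{2r},\qquad a=\max(\alpha,a_0),\qquad R(t)=\frac1n+N^{-\frac{2r}{2r+d}}+N^{-\frac{2(1+q+t)}{d+1+2t}} .$$

**Theorem 1.** *Assume (L). Under the random design, for all $n,m\ge1$,*

$$\inf_{\tilde\beta}\sup_{\mathcal P}E\|\tilde\beta-\beta_0\|_2^2\ \ge\ c\Big\{\frac1n+N^{-\frac{2r}{2r+d}}+L_n^{-1}N^{-\frac{2(1+q+a)}{d+1+2a}}\Big\},$$

$$\inf_{\tilde\beta}\sup_{\mathcal P}\sup_sE|\tilde\beta(s)-\beta_0(s)|^2\ \ge\ cR(\alpha),$$

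*where $\tilde\beta$ ranges over all estimators.*

**Theorem 2.** *Under the random design, for all $n,m\ge1$, the multiscale score estimator can be tuned to satisfy each of the following uniformly over $\mathcal P$.*

*(i) If $(d+1)r<(1+q)(2r+d)$, then*

$$\sup_sE|\hat\beta(s)-\beta_0(s)|^2\le C\{n^{-1}+N^{-2r/(2r+d)}\}.$$

*The condition holds for every $r$ when $q=0$ and $d=1$, and when $q=1$ and $d\le3$.*

*(ii) In all cases, $\sup_sE|\hat\beta(s)-\beta_0(s)|^2\le CL_n^CR(\alpha)$.*

*(iii) In all cases, $E\|\hat\beta-\beta_0\|_2^2\le CL_n^CR(a)$.*

*Parts (i) and (ii) use only kernel estimates.*

Up to logarithms, the integrated minimax risk is therefore $R(a)$, which equals (1) when $\alpha=0$. The pointwise minimax risk is $R(\alpha)$. Under integrated loss, path smoothness does the work of $a_0$ derivatives of the density. Under pointwise loss it does not, so the two risks can differ by a power of $N$.

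The theorems also separate the two asymmetric losses. Consider images ($d=2$) with $\alpha=0$. Expectiles have the rate of the mean for every $r$. Quantiles carry the additional term $N^{-(3r-1)/(4r-1)}$, which exceeds $N^{-r/(r+1)}$ in order exactly when $r>(3+\sqrt5)/2$.

Under the fixed design the answer is different.

**Theorem 3.** *Assume (L). Suppose the fixed design is a Cartesian product of $d$ sets of $m^{1/d}$ points each, which is no restriction when $d=1$. Then*

$$\inf_{\tilde\beta}\sup_{\mathcal P}E\|\tilde\beta-\beta_0\|_2^2\ge c\{n^{-1}+m^{-2\min(r,\gamma)/d}\}.$$

**Theorem 4.** *Suppose every point of $\mathcal T$ is within sup-norm distance $Mm^{-1/d}$ of a point of the fixed design. Then the multiscale score estimator can be tuned so that*

$$\sup_{\mathcal P}\sup_sE|\hat\beta(s)-\beta_0(s)|^2\le C\{n^{-1}+L_m^C\,m^{-2\min(r,\gamma)/d}\}.$$

*The factor $L_m^C$ can be omitted when $\alpha=0$.*

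For a mean curve, both designs reach the rate $1/n$ at $m\asymp n^{1/(2r)}$. This agreement fails for the asymmetric targets. Take $d=1$, $\alpha=0$ and $r\ge2$. The random design still reaches $1/n$ at $m\asymp n^{1/(2r)}$. A fixed design needs $m\gtrsim n^{1/4}$ for expectiles and $m\gtrsim n^{1/2}$ for quantiles, however smooth the paths are.

## 3. Comparison with Coefficient Smoothing

When $d=1$, Lemma 4 and a packing of the sign vectors give $\exp(c\epsilon^{-1/\gamma})$ coefficient functions in $\mathcal P$ that are $\epsilon$-separated in $L^2$. Hence no Sobolev ball of order greater than $\gamma$ contains them all, whatever the value of $r$. Table 1 compares the minimax exponent with the classical exponent $2\gamma/(2\gamma+d)$ for a function of smoothness $\gamma$.

**Table 1:** Exponent $e$ in the integrated risk $n^{-e}$, for $m=1$ and $\alpha=0$, in the limit $r\to\infty$.

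| $d$ | Quantile, classical | Quantile, minimax | Expectile, classical | Expectile, minimax |
|---|---|---|---|---|
| 1 | 2/3 | 1 | 4/5 | 1 |
| 2 | 1/2 | 3/4 | 2/3 | 1 |
| 3 | 2/5 | 2/3 | 4/7 | 1 |
| 4 | 1/3 | 5/8 | 1/2 | 7/8 |
| $\to\infty$ | 0 | 1/2 | 0 | 1/2 |

The gain has a simple source. Smooth paths can produce a small, rapid oscillation of $\beta_0$ only through a much larger change in the response density near $x^T\beta_0$. A localized component $\Delta_w$ detects that change with small variance. The full score $\psi$ also collects noise from all the responses far from the target.

The next result confirms this for the estimator of Liu et al. (preprint). For $p=1$ and $x_i\equiv1$, it is

$$\hat\beta_\lambda=\arg\min_{\beta\in\mathcal H}\ \frac1N\sum_{i,j}\rho\{y_{ij}-\beta(T_{ij})\}+\lambda\|\beta\|_{\mathcal H}^2,\qquad \rho(z)=|\tau-\mathrm I(z<0)|z^2 .$$

**Theorem 5.** *Let $d=p=q=1$ and $x\equiv1$, and assume (L) and the random design. Let the RKHS $\mathcal H$ and $\lambda>0$ be arbitrary. They may depend on $n$, $m$ and the locations, but not on the responses. Then, for all sufficiently large $N$,*

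$$\sup_{\mathcal P}E\,\frac1N\sum_{i,j}\{\hat\beta_\lambda(T_{ij})-\beta_0(T_{ij})\}^2\ \ge\ cN^{-\frac{2\gamma}{2\gamma+1}},\qquad\gamma=2+\alpha .$$

The rate $n^{-1}+N^{-2r/(2r+1)}$ is attainable in this loss. To see this, apply Theorem 2(i) to each half of the subjects and evaluate the result at the locations of the other half. The penalized RKHS estimator thus loses a power of $n$ whenever $r>\gamma$ and $m\le n^\theta$ with $\theta<1/(2\gamma)$. This is consistent with its optimality over classes of smooth coefficients.

## 4. Conclusion

Under smooth sample paths, the smoothness of an asymmetric coefficient function does not determine how well it can be estimated. Under (A1)–(A4) and a random design, quantile curves and expectile functions in up to three dimensions can be estimated at the rate of the mean. In higher dimensions a third exponent enters. A fixed grid and the penalized RKHS estimator both pay the full price of the roughness.

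The results have limitations. Logarithmic gaps remain outside Theorem 2(i) and the case $\alpha=0$ of Theorem 4. The tuning uses $r$, $\alpha$ and $M$, and the sieve estimate requires an exhaustive search. Theorem 5 does not cover cross-validated tuning. Finally, the new lower bounds use a fresh path for each measurement. Our sampling model allows this, but for $m>1$ submodels such as noiseless curves may have smaller risk.

## Supplementary Material

Sections S1 and S2 prove the upper bounds, and Sections S3 and S4 prove the lower bounds.

### S1. Lemmas for the upper bounds

The *error* of a random function means either $\sup_s(E|\cdot|^2)^{1/2}$ or $(E\|\cdot\|_2^2)^{1/2}$. The second is used whenever $\Pi$ projects onto $\mathcal L$.

**Lemma 1.** *There are constants $C_0,\eta,\varrho$ with the following property. Let $\epsilon\ge n^{-1/2}$. Suppose that, for each $k\le n$ and each nonrandom $b$ in the range of $\Pi$, the estimate of $\Psi(\cdot,b(\cdot))$ from $k$ subjects has error at most $(n/k)^{1/2}\epsilon$. Then $\hat\beta$ has error at most $C\epsilon$.*

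*Proof.* Put $\mu(u)=E[\psi\{Z(s)-x^T\beta_0(s)-u\}\mid x]$. By (A2) and (A3), $\mu$ is nonincreasing and $M$-Lipschitz, $\mu(0)=0$, and $-u\mu(u)\ge cu^2$ for $|u|\le2M^2$. By (A1), for $b\in\mathbb B$,

$$|\Psi(s,b)|\le C|b-\beta_0(s)|,\qquad \{b-\beta_0(s)\}^T\Psi(s,b)\le-c|b-\beta_0(s)|^2 .$$

For a small $\eta$ and some $\varrho<1$, it follows that $|b+\eta\Psi(s,b)-\beta_0(s)|\le\varrho|b-\beta_0(s)|$.

The root of the conditional score is unique, and $|Z(s)-Z(t)|\le C|s-t|$. Monotonicity gives $|x^T\{\beta_0(s)-\beta_0(t)\}|\le C|s-t|$ almost surely. By (A1), $\beta_0\in\mathcal L$ for a suitable $C_0$. Both projections are onto closed convex sets, so they are nonexpansive, and they fix $\beta_0$.

Batch $t$ is independent of $b_{t-1}$. The errors $e_t$ of the iterates therefore satisfy $e_t\le\varrho e_{t-1}+C\varrho^{-(t_*-t)/2}\epsilon$. Since $\varrho^{t_*}\le C/n$, summation gives $e_{t_*}\le C\epsilon$. ∎

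Each squared rate in Theorems 2 and 4 grows by a factor of at most $Cn/k$ when $n$ is replaced by $k\le n$. For the last term of $R$, note that it is dominated by $1/n$ if its exponent exceeds one. It thus suffices to bound the error of the score estimate for a general number $n$ of subjects and a fixed $b$.

**Lemma 2.** *Let $b\in\mathbb B$, and let $g$ be a component of scale $w$. Then*

$$\big|\Psi(s,b)-E[x\psi_w\{Z(s)-x^Tb\}]\big|\le Cw^\gamma, \tag{S1}$$

$$E|x\,g\{Z(s)-x^Tb\}|^2\le Cw^{1+2q}. \tag{S2}$$

*On any cube in $\mathcal T$ of side $h\le w$, the function $G_g(\cdot,b)$ is within*

$$Cw^q\{h^r+w(C_1Kh/w)^K\} \tag{S3}$$

*of a polynomial of degree at most $K\ell$. Under the random design, (3) has root mean squared error at most*

$$CK^{2d}w^q\big\{h^r+w(C_1Kh/w)^K+(w/n)^{1/2}+w^{1/2}(Nh^d)^{-1/2}\big\}. \tag{S4}$$

*The constants $C$ and $C_1\ge1$ do not depend on $K$.*

*Proof.* The function $g_0=\psi-\psi_1$ is supported in $[-1,1]$. Its distributional derivative of order $1+q$ is a multiple of the Dirac mass at zero minus $\kappa$. Integration by parts gives $\int u^jg_0(u)\,du=0$ for integers $0\le j<\alpha$. If $f$ is the conditional density of $Z(s)$, then

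$$E[(\psi-\psi_w)\{Z(s)-x^Tb\}\mid x]=w^{1+q}\int g_0(u)f(x^Tb+wu)\,du .$$

Taylor expansion of $f$ proves (S1). The bound (S2) follows from the bounded density when $g=\Delta_w$, and from (A2) when $g=\psi_1$.

Write $g=w^qg_1(\cdot/w)$. The standard bound $\|\kappa^{(k)}\|_\infty\le C^{k+1}(k!)^2$ gives $\|g_1^{(k)}\|_\infty\le C^k(k!)^2$ for $k\ge1$. Fix $s$ in the cube, and let $\pi$ be the Taylor polynomial of $Z$ at $s$ of degree $\ell$. On the cube, $|Z-\pi|\le Ch^r$ and $|\pi-Z(s)|\le Ch$.

Expand $g_1$ to degree $K-1$ around $\{Z(s)-x^Tb\}/w$, and evaluate the expansion at $\{\pi(t)-x^Tb\}/w$. This gives a random polynomial $\tilde\pi(t)$ of degree at most $K\ell$, with

$$\big|g_1[\{Z(t)-x^Tb\}/w]-\tilde\pi(t)\big|\le Ch^r/w+(C_1Kh/w)^K .$$

If $g=\Delta_w$, both terms on the left vanish unless $|Z(s)-x^Tb|\le Cw$, an event of probability at most $Cw$. If $g=\psi_1$, then $w=1$. Multiplying by $w^qx$ and taking expectations proves (S3).

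Since $W$ reproduces polynomials and $\int|W|\le CK^{2d}$, (S3) gives the bias terms in (S4). Let $\mathcal G$ be the $\sigma$-field generated by all the $(x_i,U_i)$. Given $\mathcal G$, the summands in (3) are independent. By (S2), the expected conditional variance is at most $CK^{4d}w^{1+2q}/(Nh^d)$. The conditional mean is an average of $n$ i.i.d. terms, each with second moment at most $C(\int|W|)^2w^{1+2q}$. This proves (S4). ∎

**Lemma 3.** *(Sieve estimate) Assume the random design. Let $b\in\mathcal L$, $g=\Delta_w$, and*

$$\delta\ge\epsilon_0:=n^{-1/2}+N^{-r/(2r+d)} .$$

*If $2r\ge d$, assume also that $N\delta^4\ge w^{2-(d-1)/r}$. Then $s\mapsto G_g(s,b(s))$ can be estimated with root mean integrated squared error at most $CL_nw^q\delta$.*

*Proof.* Fix a coordinate $x^{(l)}$ of $x$, and put

$$\Phi(s;x,Z)=x^{(l)}\Delta_1[\{Z(s)-x^Tb(s)\}/w],\qquad F(s)=E\Phi(s;x,Z).$$

We must estimate $F$ with error $CL_n\delta$. Since $|F|\le Cw$, the zero estimate suffices when $\delta\ge w$. Assume that $\delta<w$.

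*Step 1: a sparse approximation.* Let $H_j=2^{-j}$. Let $j_0$ and $j_1$ be the least integers $j\ge0$ with $H_j^r\le w$ and $H_j^r\le\delta$, respectively. Then $j_1+1\le CL_n$. Let $Z_j$ be the piecewise Taylor polynomial of $Z$ of degree $\ell$ on the dyadic cubes of side $H_j$, so that $\|Z-Z_j\|_\infty\le CH_j^r$. Define

$$\Gamma_{j_0}=\Phi(\cdot;x,Z_{j_0}),\qquad \Gamma_j=\Phi(\cdot;x,Z_j)-\Phi(\cdot;x,Z_{j-1})\quad(j_0<j\le j_1).$$

Because $\Delta_1$ is Lipschitz and compactly supported,

$$|\Gamma_j(s)|\le C(H_j^r/w)\,\mathrm I\{|Z(s)-x^Tb(s)|\le Cw\}.$$

The same bound with $j=j_1$ holds for $\Phi(s;x,Z)-\Phi(s;x,Z_{j_1})$. By (A3),

$$E\|\Gamma_j\|_2^2\le CH_j^{2r}/w,\qquad \Big\|F-\sum_jE\Gamma_j\Big\|_2\le C\delta. \tag{S5}$$

The function $Z-x^Tb$ is Lipschitz. If $\Gamma_j$ is not identically zero on a given cube of side $H_j$, then $|Z-x^Tb|\le C(w+H_j)$ at the center of the cube. This event has probability at most $Cw^{1/r}$. Hence $\Gamma_j$ is nonzero on at most $Cw^{1/r}H_j^{-d}$ cubes in expectation.

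Independently for each $j$, average

$$k_j=\lceil H_j^{2r}/(w\delta^2)\rceil\le CH_j^{2r}/(w\delta^2)$$

independent copies of $\Gamma_j$, and let $\tilde F$ be the sum of these averages. By (S5), $E\|\tilde F-F\|_2^2\le CL_n\delta^2$. The expected number of pairs consisting of a copy and a cube on which it is nonzero is at most $CQ$, where

$$Q=\frac{w^{1/r}}{w\delta^2}\sum_{j=j_0}^{j_1}H_j^{2r-d}.$$

By Markov's inequality, some realization satisfies both bounds with the constants tripled.

*Step 2: a finite sieve.* That realization is a sum of at most $CQ$ nonzero pieces $\pm k_j^{-1}\mathrm I_B\,\Phi(\cdot;x,\pi)$. Here $B$ is a dyadic cube of side $H_j$, $|x|\le M$, and $\pi$ is a polynomial of degree at most $\ell$. The nonconstant coefficients of $\pi$ are bounded by (A4). Its constant term is bounded because the piece is nonzero.

Round $x$ and the coefficients of $\pi$ to a grid of mesh $\delta^3$. At each point the weights of the pieces sum to at most $2(j_1+1)$. Rounding therefore changes $\tilde F$ by at most $C(j_1+1)\delta^3/w\le C\delta$. There are at most $(C/\delta)^C$ possible rounded pieces.

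Let $\mathcal N$ consist of all sums of at most $CQ$ rounded pieces, truncated to the interval $[-Cw,Cw]$ that contains the range of $F$. This set does not depend on the unknown law, and

$$\log|\mathcal N|\le C(1+Q)L_n,\qquad \|f^*-F\|_2^2\le CL_n\delta^2\ \text{ for some }f^*\in\mathcal N. \tag{S6}$$

If $2r\ge d$, then $wQ\le CL_nw^{2-(d-1)/r}\delta^{-2}$. If $2r<d$, then $wQ\le CL_n\delta^{-d/r}$. In both cases the assumptions on $\delta$ give

$$wQ/N\le CL_n\delta^2. \tag{S7}$$

*Step 3: least squares.* The variables $\xi_{ij}=\Phi(T_{ij};x_i,Z_{ij})$ are observed and bounded. Let $\hat F$ minimize $\|f\|_2^2-2N^{-1}\sum\xi_{ij}f(T_{ij})$ over $\mathcal N$. With $u=\hat F-f^*$,

$$\|\hat F-F\|_2^2\le\|f^*-F\|_2^2+2\Big\{N^{-1}\sum\xi_{ij}u(T_{ij})-\langle F,u\rangle\Big\}. \tag{S8}$$

Let $\bar F(s)$ and $\bar V(s)$ be the averages over $i$ of the first and second conditional moments of $\Phi(s;x_i,Z_{i1})$ given $\mathcal G$. Then $E\bar V\le Cw$. The variable

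$$\Upsilon=\|\bar F-F\|_2+\|\bar V-E\bar V\|_2$$

is $\mathcal G$-measurable and satisfies $E\Upsilon^2\le C/n$.

For a fixed $u\in\mathcal N-f^*$ we have $\|u\|_\infty\le Cw$. Given $\mathcal G$, the terms $\xi_{ij}u(T_{ij})$ are independent and bounded by $Cw$. Their average mean is $\langle\bar F,u\rangle$, and their average second moment is

$$\int\bar Vu^2\le Cw\|u\|_2^2+\|u\|_\infty\|u\|_2\Upsilon\le Cw(\|u\|_2+\Upsilon)^2 .$$

Put $\Lambda=w(t+\log|\mathcal N|)/N$. By Bernstein's inequality and a union bound, with conditional probability at least $1-e^{-t}$, the braces in (S8) are at most

$$C(\|u\|_2+\Upsilon)\Lambda^{1/2}+C\Lambda+\Upsilon\|u\|_2 .$$

On this event, $\|\hat F-F\|_2^2\le C(\|f^*-F\|_2^2+\Upsilon^2+\Lambda)$. Integrating over $t$ and using (S6) and (S7) gives $E\|\hat F-F\|_2^2\le CL_n^2\delta^2$. ∎

### S2. Proofs of Theorems 2 and 4

*Proof of Theorem 2.* (i) Let $w_0$ be the largest dyadic number not exceeding $N^{-1/(d+1)}$. For each component of scale $w$ in (2), use (3) with

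$$K=\lceil r\rceil,\qquad h=w(Nw^{d+1})^{-1/(2r+d)}\le w .$$

Since $h^r\le w(h/w)^r$, (S4) bounds its error by

$$Cw^{1+q-(d+1)r/(2r+d)}N^{-r/(2r+d)}+C(w/n)^{1/2}.$$

Both powers of $w$ are positive, so the sum over dyadic scales is at most $C\epsilon_0$. By (S1), the truncation error is at most $CN^{-(1+q)/(d+1)}\le C\epsilon_0$. Lemma 1 completes the proof.

(ii) For $t\ge0$, put $w_*(t)=N^{-1/(d+1+2t)}$. For a component of scale $w\ge w_*(t)$, use (3) with

$$K=\lceil L_n\rceil,\qquad h=\min\{w/(eC_1K),\ N^{-1/(2r+d)}\}.$$

By (S4), its error is at most $CL_n^C\{\epsilon_0+w^{q+(1-d)/2}N^{-1/2}\}$. The last term is monotone in $w$. It equals $N^{-1/2}$ at $w=1$ and $w_*(t)^{1+q+t}$ at $w=w_*(t)$. The error is therefore at most $CL_n^CR(t)^{1/2}$.

Take $t=\alpha$, and let $w_0$ be the largest dyadic number not exceeding $\max\{w_*(\alpha),n^{-1/2}\}$. There are at most $CL_n$ components, and (S1) bounds the truncation error by $CR(\alpha)^{1/2}$. Apply Lemma 1.

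(iii) If $a=\alpha$, the claim follows from (ii). Otherwise $a=a_0$. Let $w_0$ be the largest dyadic number not exceeding $n^{-1/2}$, and write $w_*=w_*(a_0)$. Treat the scales $w\ge w_*$ as in (ii), with $t=a_0$.

For the scales $w<w_*$, use Lemma 3 with $\delta=\epsilon_0+w_*^{1+a_0}$. Its hypothesis holds, because for $2r\ge d$,

$$N^{-1}w^{2-(d-1)/r}\le w_*^{\,d+3+2a_0-(d-1)/r}=w_*^{4+4a_0}\le\delta^4 .$$

Each such scale has error at most $CL_n(\epsilon_0+w_*^{1+q+a_0})$. There are at most $CL_n$ components, and the truncation error is at most $Cn^{-1/2}$. Apply Lemma 1 with projection onto $\mathcal L$. ∎

*Proof of Theorem 4.* The claim is trivial for bounded $m$, so let $m$ be large. Put $\varpi=Mm^{-1/d}$ and $h=8dD^2\varpi$. Every point of the cube $I$ is within sup-norm distance $2\varpi$ of a design point in $I$.

For a polynomial $\pi$ of degree at most $D$ in each coordinate, Markov's polynomial inequality bounds each partial derivative on $I$ by $2D^2h^{-1}\sup_I|\pi|$. Hence $\sup_I|\pi|\le2\max_{T_j\in I}|\pi(T_j)|$. By the Hahn–Banach theorem, there are weights $W_j(s)$, supported on the design points in $I$, that reproduce these polynomials at $s$ and satisfy $\sum_j|W_j(s)|\le2$. Define

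$$\hat\Psi(s,b)=\frac1n\sum_{i,j}W_j(s)\,x_i\,\psi_{w_0}(y_{ij}-x_i^Tb). \tag{S9}$$

Its variance is at most $C/n$.

Take $K=\lceil rL_m\rceil$ and $D=K\ell$, and let $w_0$ be the least dyadic number that is at least $eC_1Kh$. By (2), (S1) and (S3), the bias is at most

$$CL_m(h^r+e^{-K})+Cw_0^\gamma\le CL_m^Cm^{-\min(r,\gamma)/d}.$$

If $\alpha=0$, take $D=1$ and use $\psi$ itself in (S9). Put $u=x^Tb$ and let $t\in I$. For $q=0$,

$$|\psi\{Z(t)-u\}-\psi\{Z(s)-u\}|\le\mathrm I\{|Z(s)-u|\le Ch\}.$$

For $q=1$, this increment differs from $\psi'\{Z(s)-u\}\nabla Z(s)^T(t-s)$ by at most

$$Ch^{\min(r,2)}+Ch\,\mathrm I\{|Z(s)-u|\le Ch\}.$$

Thus $\Psi(\cdot,b)$ is within $Ch^{\min(r,1+q)}$ of an affine function on $I$, and the bias has this order. Lemma 1 gives both claims. ∎

### S3. Crossing paths with prescribed marginal laws

In the lower bounds, $x$ is uniform on the standard basis of $\mathbb R^p$ and independent of the paths. Every coordinate of $\beta_0$ then equals the $\tau$-quantile or $\tau$-expectile function of $Z$, so we work with this scalar function.

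**Lemma 4.** *Assume (L). There is a Schwartz function $\varphi$ on $\mathbb R^d$ such that the following holds for all sufficiently small $w$. There are a set $\mathcal I\subset\mathbb Z^d$ with $|\mathcal I|\asymp w^{-d}$, functions $\varphi_k$ with $|\varphi_k(s)|\le|\varphi(s/w-k)|$, and a function $\omega$ with $|\omega|\le C$, that satisfy (a)–(c). Write $S_\sigma=\sum_{k\in\mathcal I}\sigma_k\varphi_k$.*

*(a) For every real vector $\sigma$, $\|\omega S_\sigma\|_2^2\ge cw^d|\sigma|^2$. For every $k$, $\|\omega\varphi_k\|_\infty\ge c$.*

*(b) Let $0<A\le c_0w^\alpha$, with $c_0$ a small constant. For each $\sigma$ in a set of "admissible" vectors in $[-1,1]^{\mathcal I}$, there is a law of $Z$ satisfying (A2)–(A4). Its target $\beta^\sigma$ and its marginal densities $f_\sigma(\cdot\mid s)$ satisfy*

$$\|\beta^\sigma-Aw^{1+q}\omega S_\sigma\|_\infty\le CA^2w^{1+q},\qquad \chi^2\{f_\sigma(\cdot\mid s),f_0(\cdot\mid s)\}\le CA^2wS_\sigma(s)^2 .$$

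*(c) Every $\sigma\in[-1,1]^{\mathcal I}$ with at most one nonzero entry is admissible. If $d=1$, every $\sigma\in[-1,1]^{\mathcal I}$ is admissible. If in addition to (b) we have $A\le c_0w^{a_0}\{\log(1/w)\}^{-1/2}$, then, for any $d$, at least half of the vectors in $\{-1,1\}^{\mathcal I}$ are admissible.*

*Proof. Step 1: a wave packet made of hyperplanes.* The Meyer wavelet is a real Schwartz function with orthonormal integer translates, whose Fourier transform is supported in $2\pi/3\le|t|\le8\pi/3$ (Meyer (1992)). Let $\varphi$ be its $d$-fold tensor product, and let $\zeta$ be a translate of it. For $0\le t\le1$, put

$$\Xi(t,u)=\tfrac14\int\psi(y-u)\{\zeta(y-t)-\zeta(y+t)\}\,dy .$$

Both $\Xi$ and $\partial_u\Xi$ are bounded. By (L), the derivative of $\Xi(1,\cdot)$ of order $1+q$ is a nonzero multiple of $\zeta(\cdot-1)-\zeta(\cdot+1)$, which is not identically zero. We may therefore choose the translate so that $\Xi(1,0)\ne0$.

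For $z\in\mathbb R$ and $v\in\mathbb R^d$, define

$$\vartheta(z,v)=(2\pi)^{-d-1}\int\hat\zeta(t)\,\hat\varphi(-tv)\,|t|^de^{\mathrm itz}\,dt .$$

This function is real and has bounded first derivatives. It decays faster than any power of $|z|$, uniformly in $v$. It vanishes unless $v$ belongs to $\mathcal V=\{v:1/4\le|v_l|\le4\text{ for all }l\}$. The substitution $\xi=-tv$ and Fourier inversion give

$$\int\vartheta(y-v^Tu,v)\,dv=\zeta(y)\varphi(u). \tag{S10}$$

*Step 2: cells.* Partition $\mathcal T$ into cubes $B$ of side $H=1/\lfloor w^{-1/r}\rfloor$. Since $r>1$, $H/w\to\infty$ as $w\to0$. Let $e_B$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$. It is supported in the interior of $B$, and it equals one on the concentric cube $B^\circ$ of side $3H/4$. Put $e=\sum_Be_B$. For any signs $\varsigma_B$, the function $w\sum_B\varsigma_Be_B$ has bounded $C^r$ norm.

Let $\mathcal I_B$ consist of the $k\in\mathbb Z^d$ for which $wk$ lies in the concentric cube of side $H/2$. Put $\mathcal I=\bigcup_B\mathcal I_B$, and $\varphi_k(s)=\varphi(s/w-k)\mathrm I_B(s)$ for $k\in\mathcal I_B$.

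Over $\mathbb R^d$, the function $\sum_{k\in\mathcal I_B}\sigma_k\varphi(\cdot/w-k)$ has squared norm $w^d\sum_{\mathcal I_B}\sigma_k^2$. By the Cauchy–Schwarz inequality and $\sup_u\sum_k|\varphi(u-k)|\le C$, the contribution from outside $B^\circ$ is at most

$$Cw^d\sum_{\mathcal I_B}\sigma_k^2\int_{|u|\ge H/(8w)}|\varphi(u)|\,du .$$

Hence, for small $w$,

$$\sum_B\int_{B^\circ}S_\sigma^2\ge\tfrac12w^d|\sigma|^2. \tag{S11}$$

*Step 3: the law of the paths.* Put $z_0=8d+2$. Let $p_0$ be a positive smooth density that is constant on $[-z_0,z_0]$ and proportional to $|z|^{-4}$ for large $|z|$. Define

$$\theta_B(z,v)=A\sum_{k\in\mathcal I_B}\sigma_k\,\vartheta(z/w+v^Tk,\,v).$$

Call $\sigma$ *admissible* if $|\theta_B(z,v)|\le p_0(z)/|\mathcal V|$ for all $B,z,v$.

Draw $z$ from $p_0$ and, independently, $v$ uniformly from $\mathcal V$. Given $(z,v)$, draw independent signs $\varsigma_B$ with means $|\mathcal V|\theta_B(z,v)/p_0(z)$, and a fair sign $\varsigma$. With probability $1/2$ each, set

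$$Z(s)=z+v^Ts+w\sum_B\varsigma_Be_B(s)\qquad\text{or}\qquad Z(s)=z+\varsigma\{16d+2-E(v^Ts)^2-w^2e(s)^2\}^{1/2}.$$

The expression under the root is at least one, so (A4) holds in both branches. By (S10),

$$f_\sigma(y\mid s)=f_0(y\mid s)+\tfrac A4S_\sigma(s)\big[\zeta\{y/w-e(s)\}-\zeta\{y/w+e(s)\}\big]. \tag{S12}$$

When $\sigma=0$, we have $Z(s)=z+J(s)$ with $J$ independent of $z$. Moreover $|J|\le4d+1$, $EJ(s)=0$ and $EJ(s)^2=8d+1$. Thus $f_0(y\mid s)\asymp(1+|y|)^{-4}$, and its derivatives in $y$ are bounded.

The perturbation in (S12) is at most $CA|S_\sigma(s)|(1+|y|/w)^{-4}$, where $|S_\sigma|\le C$. Its $C^\alpha$ norm is at most $CAw^{-\alpha}$. For small $c_0$ this gives $f_0/2\le f_\sigma\le2f_0$, the moment bound in (A2), the density bounds in (A3), and the $\chi^2$ bound in (b).

*Step 4: the target.* Because $p_0$ is constant on $[-z_0,z_0]$, the function $t\mapsto E\psi(z+t)$ is a polynomial of degree at most two there. For $|u|\le1$, the quantity $\mu_0(u)=E\psi\{z+J(s)-u\}$ therefore depends on $J(s)$ only through its first two moments. In particular, it depends on neither $s$ nor $w$.

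We may arrange that $\mu_0(0)=0$ by mixing $p_0$ with a smooth compactly supported density to the left or to the right of $[-z_0,z_0]$. Also $c_1=-\mu_0'(0)>0$. By (S12), under the law indexed by $\sigma$,

$$E\psi\{Z(s)-u\}=\mu_0(u)+Aw^{1+q}S_\sigma(s)\,\Xi\{e(s),u/w\},\qquad|u|\le1 .$$

The left side is strictly decreasing, so its root satisfies $|\beta^\sigma(s)|\le CAw^{1+q}$. At the root, $\mu_0(u)=-c_1u+O(u^2)$ and $\Xi\{e(s),u/w\}=\Xi\{e(s),0\}+O(A)$. This proves (b) with $\omega(s)=\Xi\{e(s),0\}/c_1$.

On each $B^\circ$, the function $\omega$ equals the nonzero constant $\Xi(1,0)/c_1$. Together with (S11) and $\varphi\not\equiv0$, this proves (a).

*Step 5: admissibility.* If $|z|>z_0$, then $|z/w+v^Tk|\ge|z|/(2w)$. Hence

$$|\theta_B|\le CAw^{-d}(w/|z|)^{d+4}\le p_0(z)/|\mathcal V|$$

for small $c_0$. On $|z|\le z_0$, it suffices that $|\theta_B|$ be at most a small constant. This is immediate when $\sigma$ has at most one nonzero entry.

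Summing first over $k_1$ and using $|v_1|\ge1/4$ gives

$$\sum_{k\in\mathcal I_B}|\vartheta(z/w+v^Tk,v)|\le C(H/w)^{d-1}\le Cw^{-2a_0}.$$

This settles the case $d=1$. The same bound holds for the sum of squares, because $\vartheta$ is bounded.

Now take independent fair signs $\sigma_k$. For fixed $(B,z,v)$, Hoeffding's inequality gives

$$P\big[|\theta_B(z,v)|>tAw^{-a_0}\{\log(1/w)\}^{1/2}\big]\le2w^{ct^2}.$$

The function $\theta_B/A$ has Lipschitz constant at most $Cw^{-d-1}$. Take a union bound over the cells and over a grid of mesh $w^{d+1}$ in $[-z_0,z_0]\times\mathcal V$, with $t$ a large constant. With probability at least $1/2$, we obtain $|\theta_B|\le CAw^{-a_0}\{\log(1/w)\}^{1/2}$ on this whole set, for every $B$. This proves (c). ∎

### S4. Proofs of Theorems 1, 3 and 5

Let $\xi$ be normal with unit variance and $E\psi(\xi)=0$. The submodel $Z_{ij}=\beta+\xi_i$ with constant $\beta$ is a normal location model with $n$ observations. It gives the lower bound $c/n$ under both designs. In all the remaining constructions, the $N$ paths $Z_{ij}$ are i.i.d.

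*Proof of Theorem 1.* The submodel $Z_{ij}=\beta(\cdot)+\xi_{ij}$ with $\|\beta\|_{C^r}\le1$ is Gaussian regression with $N$ uniform design points. Its minimax integrated risk is at least $cN^{-2r/(2r+d)}$ (Stone (1982)). This bound and $c/n$ also apply to the maximal pointwise risk, which dominates the integrated risk. For the third terms we may assume that $N$ is large and that the term in question exceeds $1/n$.

For the integrated risk, take

$$w=N^{-1/(d+1+2a)},\qquad A=c_*w^a\{\log(1/w)\}^{-1/2},$$

with $c_*\le c_0$ small. Since $w^{2(1+q+a)}>1/n$, we have $\log(1/w)\le CL_n$.

By Lemma 4(c), at least half of the sign vectors are admissible. A Hamming ball of radius $|\mathcal I|/4$ contains at most a fraction $e^{-|\mathcal I|/8}$ of all sign vectors. Hence there are at least $e^{|\mathcal I|/8}/2$ admissible vectors at pairwise Hamming distance at least $|\mathcal I|/4$.

By Lemma 4(a) and (b), their targets are $(c-CA)Aw^{1+q}$-separated in $L^2$. The Kullback–Leibler divergence of each data law from the law with $\sigma=0$ is at most $CNA^2w\le Cc_*^2|\mathcal I|$. For small $c_*$, Fano's inequality bounds the minimax risk below by

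$$cA^2w^{2+2q}\ge cL_n^{-1}N^{-2(1+q+a)/(d+1+2a)} .$$

For the pointwise risk, take $w=N^{-1/(d+1+2\alpha)}$ and $A=c_*w^\alpha$. Compare $\sigma=0$ with a standard basis vector. The divergence is at most $CNA^2w^{d+1}=Cc_*^2$. The targets differ by at least $cAw^{1+q}$ at some point. Le Cam's two-point bound gives the lower bound $cw^{2\gamma}$, which is the third term of $R(\alpha)$. ∎

*Proof of Theorem 3.* The first coordinates of the design points take $m_0=m^{1/d}$ values. We use paths that depend only on the first coordinate, and we exhibit pairs of laws that generate identically distributed data.

Among $2m_0$ equal subintervals of $[0,1]$, at least $m_0$ have no design coordinate in their interior. Place a smooth bump of height $cm_0^{-r}$ on each, and call the sum $\beta$. The paths $\beta(\cdot)+\xi_{ij}$ and $\xi_{ij}$ generate the same data law. This gives the bound $cm_0^{-2r}$.

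Next apply Lemma 4 in dimension one, with $A=c_*w^\alpha$ and with $w\asymp1/m_0$ so small that $|\mathcal I|\ge2m_0$. Consider the polytope of vectors $\sigma\in[-1,1]^{\mathcal I}$ for which $S_\sigma$ vanishes at all $m_0$ design coordinates. An extreme point $\sigma$ has at least $|\mathcal I|-m_0\ge|\mathcal I|/2$ entries equal to $\pm1$.

This vector is admissible. By (S12), it generates the same data law as $\sigma=0$. By Lemma 4(a) and (b), the two targets are at distance at least $cw^\gamma$ when $c_*$ is small. This gives the bound $cm_0^{-2\gamma}$. ∎

*Proof of Theorem 5.* We reduce the estimator to a linear smoother and then average over a hypercube, as is classical for linear estimators (Donoho, Liu and MacGibbon (1990)).

Index the observations as $(t_i,y_i)$, $i\le N$. Let $\hat u$ and $u$ be the vectors of fitted and true values at the $t_i$. Let $\mathsf G$ be the kernel matrix divided by $N\lambda$. Since $\rho'=2\psi$, the first-order condition gives $\hat u=\mathsf G\psi(y-\hat u)$, with $\psi$ applied coordinatewise. Equivalently,

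$$\hat u=\mathsf S\{\hat u+\psi(y-\hat u)\},\qquad \mathsf S=(\mathsf I+\mathsf G)^{-1}\mathsf G .$$

The matrix $\mathsf S$ is symmetric, has eigenvalues in $[0,1]$, and does not depend on the responses. The map $u\mapsto u+\psi(y-u)$ is 1-Lipschitz, so

$$|\mathsf S\{u+\psi(y-u)\}-u|\le2|\hat u-u| .$$

Apply Lemma 4 with $w=N^{-1/(2\gamma+1)}$, $A=c_*w^\alpha$ and independent fair signs $\sigma_k$. Given $\sigma$ and the design, the coordinates of $\psi(y-u)$ are independent and centered. Their variances are at least $c$, because the densities are bounded. Hence

$$4E(|\hat u-u|^2\mid\sigma,t_1,\dots,t_N)\ge|(\mathsf I-\mathsf S)u|^2+c\|\mathsf S\|_F^2. \tag{S13}$$

Put $\epsilon=Aw^2$, $\mathsf V_{ik}=\omega(t_i)\varphi_k(t_i)$ and $\Sigma=\mathsf V\mathsf V^T$. By Lemma 4(b), $|u-\epsilon\mathsf V\sigma|^2\le CN\epsilon^2A^2$. Also,

$$\operatorname{tr}\{(\mathsf I-\mathsf S)^2\Sigma\}\ge\operatorname{tr}\Sigma-2\|\mathsf S\|_F\|\Sigma\|_F .$$

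Average the right side of (S13) over $\sigma$, and minimize over $\|\mathsf S\|_F$. The result is at least

$$\tfrac12\epsilon^2\operatorname{tr}\Sigma-C\epsilon^4\|\Sigma\|_F^2-CN\epsilon^2A^2 .$$

Lemma 4(a) gives $E\operatorname{tr}\Sigma\ge cN$. The decay of $\varphi$ gives $|\Sigma_{ii'}|\le C(1+|t_i-t_{i'}|/w)^{-2}$. Therefore $E\|\Sigma\|_F^2\le C(N+N^2w)\le CN^2w$. Since $N\epsilon^2w=c_*^2$ and $A\le c_*$, the risk averaged over $\sigma$ satisfies

$$4N^{-1}E|\hat u-u|^2\ge(c-Cc_*^2)\epsilon^2 .$$

For small $c_*$, the right side is a positive constant times $N^{-2\gamma/(2\gamma+1)}$. ∎

## References

Balakrishnan, S., M. J. Wainwright, and B. Yu (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Annals of Statistics* 45, 77–120.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39, 930–945.

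Beran, R., A. Feuerverger, and P. Hall (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Annals of Statistics* 24, 2569–2592.

Cai, T. T. and M. Yuan (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Annals of Statistics* 39, 2330–2355.

Donoho, D. L., R. C. Liu, and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18, 1416–1437.

Fernandes, M., E. Guerre, and E. Horta (2021). Smoothing quantile regressions. *Journal of Business & Economic Statistics* 39, 338–357.

Gaillac, C. and E. Gautier (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* 28, 504–524.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56, 607–617.

Hoderlein, S., J. Klemelä, and E. Mammen (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* 26, 804–837.

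Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica* 46, 33–50.

Liu, Y., M. Li, and J. S. Morris (2020). On function-on-scalar quantile regression. arXiv:2002.03355.

Liu, Y., W. Tu, Y. Bao, B. Jiang, and L. Kong (preprint). Asymmetric estimation for varying-coefficient additive model with functional response in reproducing kernel Hilbert space. *Statistica Sinica*, doi:10.5705/ss.202022.0206.

Logan, B. F. (1975). The uncertainty principle in reconstructing functions from projections. *Duke Mathematical Journal* 42, 661–706.

Meyer, Y. (1992). *Wavelets and Operators*. Cambridge University Press.

Newey, W. K. and J. L. Powell (1987). Asymmetric least squares estimation and testing. *Econometrica* 55, 819–847.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

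Zhang, Z., X. Wang, L. Kong, and H. Zhu (2022). High-dimensional spatial quantile function-on-scalar regression. *Journal of the American Statistical Association* 117, 1563–1578.

Zhao, B. and Y. Yang (2023). Minimax rates of convergence for nonparametric location-scale models. arXiv:2307.01399.
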